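# Fast Mixing without Stochastic Localization: An Exponential Separation in Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic localization sampler chooses a way of progressively observing $x\sim\mu$, and simulates the observations using approximate denoisers. When denoising is intractable, one may hope to find a better observation process. We show that this can be impossible, even if a Markov chain samples $\mu$ quickly. We prove three results about schemes whose observations eventually reveal $x$.

$(i)$ Suppose that $\mu\propto e^{-H}$ is accessed through queries to $H$. There are targets, on $\mathbb R^n$ and on $\{0,1\}^n$, for which Langevin or Glauber dynamics needs ${\rm poly}(n)$ queries, while every scheme whose noising and denoising algorithms use at most $2^{cn}$ queries and $2^{cn}$ bits of trained parameters has Kullback–Leibler loss $\Omega(n)$. This result is unconditional, and the observation spaces are arbitrary.

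$(ii)$ Under the SXDH assumption, there is a polynomial-time computable $H$ with fast Glauber dynamics for which every polynomial-size scheme with computable likelihoods has loss $\Omega(n)$, on average over the parameters of $H$.

$(iii)$ If some one-way function resists an oracle for approximating entropy, there is an efficiently samplable $\mu$ for which no polynomial-size scheme, with any noising circuit, improves on the loss of white noise by more than $o(1)$.

## 1 Introduction

### 1.1 Hard regions

Consider the problem of sampling from
$$\mu({\rm d}x)=\frac1Z\,e^{-H(x)}\,{\rm d}x,\qquad x\in\mathbb R^n\ \text{ or }\ x\in\{0,1\}^n .\tag{1.1}$$
One approach is to run a Markov chain with stationary law $\mu$. Another is to choose an *observation process*, that is, a sequence of increasingly informative measurements of $x\sim\mu$, and to generate the measurements one at a time. Montanari [Mon23] formulated the second approach in general. It contains denoising diffusions, masked diffusions and autoregressive sampling, and the measurements can take values in any space.

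Generating the next measurement is an estimation problem, which may be intractable over some range of times. It is recommended in [Mon23, Section 8.3] that the process be chosen to avoid such *hard regions*. This is sometimes possible. For instance, isotropic diffusions conjecturally fail on sparse rank-one matrices $uu^{\sf T}$, but observing $u$ instead removes the difficulty [MV25]. We ask whether a similar remedy always exists.

> *If $\mu$ is easy to sample, say by a rapidly mixing Markov chain, is there an observation process without hard regions?*

We give a negative answer in the query model, and two conditional negative answers for circuits.

### 1.2 Schemes and their cost

**Definition 1.1.** A *scheme* consists of the following measurable algorithms, each of which may query $H$.

1. A randomized *noising algorithm* maps $x$ to a path $y=(y_0,\dots,y_K)$. Each $y_k$ belongs to an arbitrary standard Borel space.
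2. Deterministic *denoisers* map $y_{<k}$ to a probability measure $\hat P_k(\,\cdot\,|y_{<k})$, for $0\le k\le K$.
3. A deterministic *readout* maps $y$ to an estimate $\hat x(y)$.

The scheme has *cost* $Q$ if noising always makes at most $Q$ queries, and the denoisers and readout together make at most $Q$ queries along any path. All other computation is free, including drawing from $\hat P_k$.

Let $P$ be the law of $y$ when $x\sim\mu$. Let $\hat P$ be the law of the path generated by drawing $y_k\sim\hat P_k(\,\cdot\,|y_{<k})$ in turn. As in [Mon23, Section 8], the *loss* is $D(P\|\hat P)$.

We call the readout *correct* if $\|\hat x-x\|\le\sqrt n$ on $\mathbb R^n$, or if $\hat x=x$ on $\{0,1\}^n$. We write $\alpha$ for the probability that it is correct when $y$ is obtained by noising $x\sim\mu$. If the last observation is $x$, we take $\hat x=y_K$, so $\alpha=1$.

**Remark 1.1 (Generality).** Any observation process in the sense of [Mon23, Definition 3.1], restricted to a finite time mesh, has this form. The process may depend on $H$, and it may pass through a randomized encoder.

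Randomized denoisers, such as Monte Carlo estimates of a score, are included by placing their random seed in $y_0$. The loss is then averaged over the seed.

**Remark 1.2 (Why noising is charged).** If noising were free, it could output a trajectory of any Markov chain conditioned to end at $x$, and every sampler would count as a scheme. The ability to simulate the observations from $x$ is also what training from data requires.

### 1.3 Main results

Throughout, $c,C$ are positive constants independent of $n$. On $\mathbb R^n$, a query at $x$ returns the restriction of $H$ to the ball of radius $\sqrt n$ about $x$, and hence all derivatives at $x$. On $\{0,1\}^n$ it returns $H(x)$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for all large $n$. Let $\mathfrak S$ be any collection of at most $2^{2^{cn}}$ schemes of cost $2^{cn}$, all on $\mathbb R^n$ or all on $\{0,1\}^n$. Then there is an $H$ for which every scheme in $\mathfrak S$ satisfies*
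$$\|P-\hat P\|_{\rm TV}\ge\alpha-2^{-cn},\qquad D(P\|\hat P)\ge c\alpha n-1 .$$
*Further, $H$ has the following properties.*

*(a) On $\mathbb R^n$: $H$ is smooth, $\|\nabla H(0)\|\le C\sqrt n$, $\sup_x\|\nabla^2H(x)\|_{\rm op}\le Cn$, and $\mu$ satisfies the log-Sobolev inequality ${\rm Ent}_\mu(f^2)\le Cn^3\,\mathbb E_\mu\|\nabla f\|^2$.*

*(b) On $\{0,1\}^n$: from any initialization, Glauber dynamics is within $2^{-n}$ of $\mu$ in total variation after $Cn^7\log n$ steps.*

In case (a), the discretized Langevin algorithm started from ${\sf N}(0,I)$ reaches Kullback–Leibler error $\varepsilon$ with ${\rm poly}(n,1/\varepsilon)$ gradient queries [VW19].

The collection $\mathfrak S$ can contain all schemes of the stated cost that are described by $2^{cn}$ bits. The observation process and the denoisers may therefore be designed with full knowledge of $H$, or trained on any number of samples. On $\{0,1\}^n$ the bound on the cost is optimal up to the value of $c$, since $2^n$ queries determine $H$.

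As an example, take $Y_t=tx+W_t$ for $t\le2$, with readout $Y_2/2$ and drift estimates $\hat m_k$ on a mesh $(t_k)$. Here $y_k$ is a segment of the trajectory, and $\alpha=1-o(1)$. By Girsanov's formula, any such scheme in $\mathfrak S$ has score-matching error
$$\sum_k\int_{t_k}^{t_{k+1}}\mathbb E\big\|\mathbb E[x|Y_t]-\hat m_k\big\|^2{\rm d}t\ \ge\ cn .$$

Our second result replaces the black box by an explicit energy $H(x;\theta)$ on $\{0,1\}^n$. The scheme receives $\theta$ as an input. Write $P_x$ for the law of $y$ given $x$.

We say that a scheme has *computable likelihoods* if $y_K=x$ and a polynomial-size circuit, given $(\theta,x)$, can draw $y\sim P_x$ and evaluate $\log({\rm d}P_x/{\rm d}\hat P)(y)$ to within $\pm1$. This covers Gaussian, Poisson, erasure and symmetric channels applied to any efficiently computable features of $x$, with the usual transition models and a final decoding step.

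**Theorem 2.** *Assume SXDH, as stated in Section 5. There are a polynomial-time function $H(x;\theta)$ and an efficiently samplable random $\theta$ with the following properties. Theorem 1(b) holds for every realization of $\theta$. Every polynomial-size scheme with computable likelihoods satisfies, as $n\to\infty$,*
$$\mathbb E_\theta\|P-\hat P\|_{\rm TV}=1-o(1),\qquad \mathbb E_\theta D(P\|\hat P)\ge cn .$$

The third result allows any noising circuit. It needs a less standard assumption, and its target has a sampler but no explicit energy.

A *circuit scheme* has a binary path of polynomial length with $y_K=x$, a polynomial-size noising circuit, and polynomial-size circuits evaluating the probabilities $\hat P_k(y_k|y_{<k})$. An *entropy oracle* assigns to each Boolean circuit an integer within $1$ of the entropy of its output on a uniform input.

**Theorem 3.** *Assume that, for some entropy oracle, some polynomial-time function is one-way against polynomial-size circuits with access to that oracle. Then there is a polynomial-time samplable $\mu$ on $\{0,1\}^n$, supported on at most $2^{\sqrt n}$ points, such that every circuit scheme satisfies*
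$$D(P\|\hat P)\ \ge\ D(\mu\|{\sf Unif})+2\|\hat\mu-{\sf Unif}\|_{\rm TV}^2-o(1).$$
*Here $\hat\mu$ is the law of $y_K$ under $\hat P$.*

Revealing the bits of $x$ and modeling them as fair coins gives loss exactly $D(\mu\|{\sf Unif})$. Hence white noise is optimal up to $o(1)$, and every scheme that matches its loss generates essentially white noise.

All three theorems concern the ability of a sampler to follow its observation process. A scheme with large loss can still have the right output law, since its denoisers can ignore the observations and run another sampler. The same distinction is made in [MV25].

Section 2 reviews earlier work. Sections 3 and 4 prove Theorem 1, with the mixing estimates deferred to Appendix A. Sections 5 and 6 prove Theorems 2 and 3.

## 2 Literature overview

The lower bounds for diffusion samplers that we know of fix an observation process, or a specific family of them.

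- Montanari and Vu [MV25] show that isotropic diffusions fail on an easily sampled distribution, conditionally on an information-computation gap. See also [LDS26] for a separation between learning a distribution and learning its score.
- Phase transitions along the observation process are studied in [GDKZ24]. For spherical spin glasses, [HMP24] proves an obstruction that also covers Gaussian observations of tensor powers of $x$.
- Huang, Li and Montanari [HLM26] ask which distributions can be generated when each step has bounded complexity. They answer this for finite-window masked diffusions on a class of sparse graphical models.

The closest antecedents of our arguments come from cryptography.

- An accurate scheme reconstructs a plausible run of a sampler from its output. This is essentially *invertible sampling*. Several versions of the hypothesis that it is always possible are refuted in [IKOS10, ACIJS20], assuming extractable one-way functions. Proposition 3.4 follows their pattern of extracting a secret and then inverting. Wee [Wee04] gave an oracle relative to which a samplable set with a membership test cannot be compressed.
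- Lemma 3.2 adapts Shoup's generic group argument [Sho97]. We handle trained parameters by solving many independent instances, as in the preprocessing lower bounds of [CK18].
- Hiding the rank of a matrix in the exponent, as in Section 5, is a standard device [PW08].
- Pseudorandomness was used to separate generating from evaluating a distribution in [KMR+94]. A reduction from density evaluation to isotropic score estimation is given in [CKMM25]. Section 6 extends this reasoning to channels with unknown likelihoods.

Our main contribution is to realize such obstructions inside an energy landscape on which the standard local chains mix rapidly. This gives a separation that holds for all observation processes of subexponential cost at once.

## 3 A hidden cube

The hard target is built around a hypercube with randomly renamed vertices. It is easy to walk from a known vertex to a random one, and hard to find the way back. We will see that an accurate scheme would find the way back.

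Fix $\ell$, and let $\lambda=\lfloor\ell/2\rfloor$ and $N=2^\lambda$. Elements of $\mathbb F_2^\lambda$ are *positions* and elements of $\{0,1\}^\ell$ are *labels*. Let $\sigma$ be a uniformly random injection from positions to labels with $\sigma(0)=0$. Labels in its image are *valid*. Define an oracle by
$$\mathcal O(\sigma(s))=\big(\sigma(s+e_1),\dots,\sigma(s+e_\lambda)\big),\qquad \mathcal O(a)=\bot\ \text{ for invalid }a .$$
We speak of *calls* to $\mathcal O$, and of *queries* to $H$.

A label is *seen* if it is $0$, or has appeared as an input, as a call, or in an answer. Conditionally on the history, the law of $\sigma$ is invariant under permutations of the unseen labels. This remains true if positions of seen labels are disclosed. Thus, while at most $N$ labels have been seen, each unseen label $a$ satisfies
$$\mathbb P(a\text{ is valid}\mid\text{history})\le\frac N{2^\ell-N}\le\frac2N .\tag{3.1}$$

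### 3.1 Two hard tasks

Let $T=\lfloor N^{1/5}\rfloor$, with $\lambda$ large. Given a set $\mathcal Z$ of valid labels, a call is a *guess outside $\mathcal Z$* if its label is valid, is not in $\mathcal Z$, and did not appear in an earlier answer of the same run.

**Lemma 3.1.** *Fix at most $2^T$ randomized algorithms without input, each making at most $T$ calls. With probability at least $3/4$ over $\sigma$, each of them has a set $\mathcal Z$ of at most $5\lambda T^2$ valid labels outside which it guesses with probability at most $8T/N$.*

*Proof.* Fix one algorithm, and call $\sigma$ bad if there is no such set. Run the algorithm $t=T+1$ times with independent coins and the same $\sigma$. At most $1+tT(\lambda+1)\le5\lambda T^2\le N$ labels are seen in total.

Let $\mathcal Z_j$ be the set of valid labels seen before run $j$. Call run $j$ lucky if it guesses outside $\mathcal Z_j$. Its first such guess is an unseen label. By (3.1), all runs are lucky with probability at most $(2T/N)^t$.

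Given a bad $\sigma$, all runs are lucky with probability at least $(8T/N)^t$. Hence $\mathbb P(\sigma\text{ is bad})\le4^{-t}$. A union bound completes the proof. $\square$

**Lemma 3.2.** *Let $S,Q\ge1$ be integers. Fix at most $2^S$ randomized algorithms, each making at most $Q$ calls. With probability at least $3/4$ over $\sigma$, each of them recovers a uniformly random $s$ from $\sigma(s)$ with probability at most $100\,SQ^2\lambda^2/N$.*

*Proof.* We may assume $7SQ\lambda\le N$, since otherwise the bound exceeds one. Fix an algorithm and run it on $t=S+1$ independent challenges. After each run, disclose the positions of all seen valid labels. Each run sees at most $3Q\lambda$ labels, so at most $7SQ\lambda$ are seen in total.

Condition on the earlier runs. We compare the next run, with challenge $s$, to an ideal run on two disjoint copies of the cube. In the first copy, the set $U_1$ of exposed positions initially consists of the disclosed ones. In the second copy $U_2=\{0\}$, and the label of this position is the input.

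A call at the label of an exposed position exposes its neighbors in the same copy. Every newly exposed position, including the input position, receives a uniformly random unseen label. All other calls return $\bot$. The ideal run is independent of $s$.

Identify position $u$ of the second copy with the true position $s+u$. By the invariance above, the real and ideal runs can be coupled to agree until one of two events occurs:

- an unseen label is called and is valid;
- $U_1$ intersects $s+U_2$.

The first event has probability at most $2Q/N$. In the ideal run, the probability that $s$ belongs to $U_1+U_2$ or equals the output is at most $(21SQ^2\lambda^2+1)/N$.

Each run therefore succeeds with conditional probability at most $\eta=25SQ^2\lambda^2/N$. If $\pi(\sigma)$ is the success probability given $\sigma$, then $\mathbb E\,\pi(\sigma)^t\le\eta^t$. Hence $\mathbb P(\pi(\sigma)>4\eta)\le4^{-t}$, and we conclude by a union bound. $\square$

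### 3.2 From schemes to inversion

**Definition 3.3.** An *embedding* assigns an energy $H_\sigma$ to each $\sigma$. It comes with a map $\mathsf L$ from points to sets of labels and a randomized procedure $\mathsf{Gen}$, both specified independently of $\sigma$, such that:

- **(E1)** $|\mathsf L(x)|\le8$, and a query to $H_\sigma$ at $x$ can be answered from the values $\mathcal O(a)$, $a\in\mathsf L(x)$.
- **(E2)** Given a valid label $a$, $\mathsf{Gen}$ makes one call and outputs a point $x$. Every correct readout $\hat x$ of $x$ satisfies $a\in\mathsf L(\hat x)$.
- **(E3)** If $\nu$ is the law of $\mathsf{Gen}(\sigma(s))$ for uniform $s$, then $\mu(B)\le n^2\nu(B)+n/N$ for every measurable $B$.

**Proposition 3.4.** *Consider an embedding with $n/C\le\lambda\le n$ and $n$ large. Fix at most $2^T$ schemes of cost $T/16$. With probability at least $1/2$ over $\sigma$, each scheme has a set of paths $\mathcal E$ such that*
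$$P(\mathcal E)\ge\alpha-N^{-1/6},\qquad\hat P(\mathcal E)\le N^{-1/2}.$$

*Proof.* Define the *replay* of a path $y$ as follows. Evaluate the denoisers along $y$, compute $\hat x(y)$, and call every label in $\mathsf L(\hat x(y))$. By (E1), this takes at most $T/2+8\le T$ calls. For fixed $\sigma$, the sequence of calls is a function of $y$.

Generating $y\sim\hat P$, computing the readout and calling its labels makes exactly the calls of the replay. Apply Lemma 3.1 to these algorithms, one for each scheme. Let $\mathcal Z$ be the resulting set, and let
$$\mathcal E=\{y:\ \text{the replay of }y\text{ guesses outside }\mathcal Z\}.$$
Then $\hat P(\mathcal E)\le8T/N\le N^{-1/2}$.

Next, define an inversion algorithm for each scheme and each table of $5\lambda T^2$ pairs (position, label), with repetitions allowed. On input $\sigma(s)$, it draws $x=\mathsf{Gen}(\sigma(s))$, noises $x$ to obtain $y$, and replays $y$.

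During the replay it keeps track of positions. Labels in the table have the positions listed there. When a label with known position $u$ is called, the labels in the answer receive positions $u+e_i$. At the end, the algorithm outputs the position of its input, if this is known.

This family of algorithms does not depend on $\sigma$. It satisfies the hypotheses of Lemma 3.2 with $S=21\lambda^2T^2$ and $Q=2T$. With probability at least $3/4$, all its members therefore have success probability at most $C\lambda^4N^{-1/5}$.

Fix $\sigma$ for which the conclusions of both lemmas hold, and use a table listing the true positions of $\mathcal Z$. Suppose $y\notin\mathcal E$. By induction over the calls, every valid label called in the replay has a known, correct position. If the readout is also correct, (E2) shows that $\sigma(s)$ is called, so the inversion succeeds. By (E3), for $x\sim\mu$,
$$\mathbb P(\text{the readout is correct and }y\notin\mathcal E)\le Cn^2\lambda^4N^{-1/5}+n/N\le N^{-1/6}.$$
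This gives the bound on $P(\mathcal E)$. $\square$

## 4 Two rapidly mixing embeddings

### 4.1 A Gaussian mixture

Let $\ell=\lfloor10^{-5}n\rfloor$. Choose unit vectors $v_a\in\mathbb R^n$, one for each label, with $|\langle v_a,v_b\rangle|\le1/100$ for $a\ne b$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Set $r=10\sqrt n$, $R=100r$ and $J=\lceil R\rceil$. Along each half-edge of the hidden cube, place the centers
$$z(s,i,j)=R\Big[\Big(1-\frac j{2J}\Big)v_{\sigma(s)}+\frac j{2J}\,v_{\sigma(s+e_i)}\Big],\qquad 1\le i\le\lambda,\quad 0\le j\le J .$$
Consecutive centers are at distance at most $1$.

We also add a funnel leading to $o=Rv_0$. For $0\le j\le12n$, let $\psi_j$ be the density of ${\sf N}(o,\tau_j^{-1}I)$, where $\tau_j=10^{-5j/(12n)}$. Let $\varphi$ be the standard Gaussian density. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Define $H_\sigma=-\log p$, where
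$$p(x)=\sum_{j=0}^{12n}\psi_j(x)+\sum_{s,i,j}\chi\Big(\frac{\|x-z(s,i,j)\|^2}{r^2}\Big)\,\varphi\big(x-z(s,i,j)\big).\tag{4.1}$$

Let $\bar p$ be the same sum without the cutoff $\chi$. It has $M\le e^n$ terms, and $\bar\mu=\bar p/M$ is a probability density. If $z$ is a center and $\|x-z\|\ge r$, then $\|x-o\|\le201\|x-z\|$, so
$$\frac{\varphi(x-z)}{\psi_{12n}(x)}\le10^{5n/2}e^{-\|x-z\|^2/4}\le e^{-19n}.$$
Consequently
$$p\le\bar p\le2p,\qquad\tfrac12\bar\mu\le\mu\le2\bar\mu .\tag{4.2}$$

**Lemma 4.1.** *For every $\sigma$, the energy $H_\sigma$ has the properties in Theorem 1(a).*

The proof is in Appendix A.1. Here we check that this is an embedding.

Let $\mathsf L(x)=\{a:\langle x,v_a\rangle\ge0.4R\}$ if $\|x\|\le1.1R$, and $\mathsf L(x)=\emptyset$ otherwise. If $|\mathsf L(x)|=k$, then pairing $x$ with $\sum_{a\in\mathsf L(x)}v_a$ gives $0.4k\le1.1\sqrt{k+k^2/100}$. Hence $k\le8$.

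Each center $z=z(s,i,j)$ satisfies $\|z\|\le R$ and $\langle z,v_{\sigma(s)}\rangle\ge0.495R$. Therefore
$$\|x-z(s,i,j)\|\le3r\quad\Longrightarrow\quad\sigma(s)\in\mathsf L(x).\tag{4.3}$$
Only these centers affect $p$ within distance $\sqrt n$ of $x$, and they can be computed from $\mathcal O(\sigma(s))$. The funnel does not depend on $\sigma$. This proves (E1).

Let $\mathsf{Gen}(\sigma(s))=z(s,i,j)+g$, where $(i,j)$ is uniform and $g$ is standard Gaussian conditioned on $\|g\|\le r$. Then (E2) follows from (4.3). Finally, (4.2) gives
$$\mu(B)\le2\nu(B)+2\,\frac{12n+1}M+2\,\mathbb P\big(\|{\sf N}(0,I)\|>r\big),$$
which implies (E3) for large $n$.

### 4.2 A binary model

We give this construction for a general group, since we will use it again in Section 5.

Let $\ell=\lfloor n/2\rfloor$. Let $A$ be a finite abelian group whose elements are distinct labels in $\{0,1\}^\ell$, with the identity labeled $0$. Suppose that every element is the sum of a subfamily of $g_1,\dots,g_d$, where $d\le n$. Put $g_0=0$.

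For a label $b$, let $b^{[j]}$ keep its first $j$ bits and set the others to zero. Define
$$W_a=\Big\{\big(a,(a+g_i)^{[j]}\big),\ \big((a-g_i)^{[j]},a\big):\ 0\le i\le d,\ 0\le j\le\ell\Big\},\qquad W=\bigcup_{a\in A}W_a .$$
Here $\pm$ denote the group operations. We regard $W$ as a subset of $\{0,1\}^n$, padding with a zero if $n$ is odd. With $|x|$ the Hamming weight, set
$$H(x)=\log(2n)\,|x|\,\mathbf 1\{x\notin W\}.\tag{4.4}$$
The states outside $W$ have total weight at most $(1+\frac1{2n})^n\le2$. Hence
$$|A|\le Z\le Cn^2|A| .\tag{4.5}$$

**Lemma 4.2.** *The energy (4.4) has the property in Theorem 1(b).*

The proof is in Appendix A.2.

For the hidden cube, take $A=\sigma(\mathbb F_2^\lambda)$ with the induced group structure, and $g_i=\sigma(e_i)$. Let $\mathsf L(u,v)=\{u,v\}$, and let $\mathsf{Gen}(a)$ be uniform on $W_a$. The values $\mathcal O(u),\mathcal O(v)$ decide whether $(u,v)\in W$, which gives (E1). Property (E2) is immediate.

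For large $n$ we have $|W_a|\le n^2$, so each $x\in W$ satisfies $\mu(x)\le1/N\le n^2\nu(x)$. Since $\mu(W^c)\le2/N$, (E3) holds.

### 4.3 Proof of Theorem 1

In both embeddings, $\lambda$ is proportional to $n$. Choose $c$ so that, for large $n$,
$$2^{cn}\le T/16,\qquad N^{-1/6}+N^{-1/2}\le2^{-cn},\qquad cn\le\tfrac12\log N .$$
Take $\sigma$ as in Proposition 3.4. The total variation bound follows by evaluating both measures on $\mathcal E$. The bound on the loss follows from data processing, in the form
$$D(P\|\hat P)\ge P(\mathcal E)\log\frac1{\hat P(\mathcal E)}-\log2 .\tag{4.6}$$
Lemmas 4.1 and 4.2 give (a) and (b). $\square$

**Remark 4.1 (Better conditioned targets).** Apply Theorem 1(a) in dimension $m$, and append $n-m$ standard Gaussian coordinates. A scheme for the product with $y_K=x$ yields a scheme for the first block with the same cost and loss. Taking $m=\lceil\log^2n\rceil$ gives polylogarithmic smoothness and log-Sobolev constants, while such schemes still need superpolynomial cost or description length.

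## 5 The role of the partition function: Explicit energies

We now replace the hidden cube by a group whose size is hidden. A scheme with computable likelihoods and small loss would reveal that size.

Let $\mathbb G_1,\mathbb G_2,\mathbb G_T$ be groups of prime order $q$, with given generators and a nondegenerate bilinear pairing $\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. The operations, the pairing and the membership tests take polynomial time. Elements of $\mathbb G_1$ have unique encodings of $n/6$ bits, where $n=O(\log q)$. For a matrix $X$ over $\mathbb F_q$, write $[X]_b$ for the matrix of corresponding multiples of the generator of $\mathbb G_b$.

The *symmetric external Diffie–Hellman assumption* (SXDH) states that there is a sequence of such groups with the following property. For $b=1,2$ and uniform $u,v,w\in\mathbb F_q$, polynomial-size circuits distinguish $[u,v,uv]_b$ from $[u,v,w]_b$ only with negligible advantage. In Theorem 2, $n$ ranges over the resulting dimensions.

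Let $\Theta_{j,k}$ be the law of $\theta=([F]_1,[G]_2)$, where $(F,G)\in\mathbb F_q^{3\times2}\times\mathbb F_q^{2\times3}$ is uniform subject to
$$GF=0,\qquad{\rm rank}\,F=j,\qquad{\rm rank}\,G=k .$$

**Lemma 5.1.** *Under SXDH, polynomial-size circuits distinguish $\Theta_{1,2}$ from $\Theta_{2,1}$ only with negligible advantage.*

*Proof.* Arrange a Diffie–Hellman challenge as $\left[\begin{smallmatrix}1&u\\v&w\end{smallmatrix}\right]_b$, and multiply on both sides by uniform invertible matrices. This shows that $[X]_b$, for a uniform $2\times2$ matrix $X$ of rank one, is indistinguishable from $[X]_b$ for a uniform $X$ of rank two.

Given $[X]_2$, draw $F$ uniformly of rank one. Let the two rows of $B$ be a basis of the annihilator of ${\rm Im}\,F$. Then $([F]_1,[XB]_2)$ can be computed, and has law $\Theta_{1,{\rm rank}X}$. Thus $\Theta_{1,2}$ is indistinguishable from $\Theta_{1,1}$.

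Given $[X]_1$, draw $G$ uniformly of rank one. Let the two columns of $B'$ be a basis of $\ker G$. Then $([B'X]_1,[G]_2)$ has law $\Theta_{{\rm rank}X,1}$. Thus $\Theta_{1,1}$ is indistinguishable from $\Theta_{2,1}$. $\square$

*Proof of Theorem 2.* Let $A_\theta=\{[v]_1:Gv=0\}\subseteq\mathbb G_1^3$. We label its elements by their encodings, shifted by a fixed bitwise sum so that the identity has label $0$. Membership can be tested with the pairing.

Under both $\Theta_{1,2}$ and $\Theta_{2,1}$ we have $\ker G={\rm Im}\,F$. Every element of $A_\theta$ is therefore a subset sum of the multiples by $1,2,4,\dots$ of the two columns of $[F]_1$. This uses $d=2\lceil\log_2q\rceil\le n$ generators.

Define $H(x;\theta)$ by (4.4). It is computable in polynomial time, and Lemma 4.2 applies under both laws. By (4.5),
$$Z\le Cn^2q\ \text{ under }\Theta_{1,2},\qquad Z\ge q^2\ \text{ under }\Theta_{2,1}.$$
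The target is given by $\theta\sim\Theta_{1,2}$.

Since $y_K=x$, we have
$$\Lambda:=\log\frac{{\rm d}P_x}{{\rm d}\hat P}(y)-H(x;\theta)=\log Z+\log\frac{{\rm d}P}{{\rm d}\hat P}(y),$$
with the value $+\infty$ on the singular part. Consider the following test of $\theta$. Draw $x$ by Glauber dynamics, draw $y\sim P_x$, estimate $\Lambda$, and accept if the estimate exceeds $1.55\log q$. This test has polynomial size.

For any two probability measures, $P(\log({\rm d}P/{\rm d}\hat P)\le-t)\le e^{-t}$. Thus under $\Theta_{2,1}$ we have $\Lambda\ge1.6\log q$ with probability $1-o(1)$, and the test accepts.

By Lemma 5.1, it also accepts with probability $1-o(1)$ under $\Theta_{1,2}$. Under this law, the event
$$\mathcal E=\big\{y:\ \log({\rm d}P/{\rm d}\hat P)(y)\ge0.4\log q\big\}$$
therefore satisfies $\mathbb E_\theta P(\mathcal E)=1-o(1)$. By its definition, $\hat P(\mathcal E)\le q^{-0.4}$. Both claims follow, using (4.6) and $n=O(\log q)$. $\square$

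## 6 The role of the encoder: Arbitrary noising circuits

If the noising algorithm discards its internal randomness, its likelihood need not be computable. However, only one term of the loss then becomes hard to estimate, and that term is an entropy.

Approximating the entropy of a circuit is a complete problem for non-interactive statistical zero knowledge [GSV99]. The assumption of Theorem 3 says that solving this problem does not suffice to invert all one-way functions.

*Proof of Theorem 3.* By [HILL99], any one-way function yields a pseudorandom generator with any polynomial stretch. The reduction uses the distinguisher as a black box, so it remains valid for circuits with an entropy oracle. Let $\mu$ be the output law of such a generator from $\lfloor\sqrt n\rfloor$ to $n$ bits.

Fix a circuit scheme. Let $\tilde P=(1-2^{-n})\hat P+2^{-n}P_0$, where $P_0$ is uniform on paths. Let $\tilde\mu$ be the law of $y_K$ under $\tilde P$. Then
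$$D(P\|\tilde P)\le D(P\|\hat P)+o(1),\qquad\|\tilde\mu-\hat\mu\|_{\rm TV}\le2^{-n},\qquad|\log\tilde P|\le{\rm poly}(n).$$
Writing $\mathsf h$ for Shannon entropy, define
$$B(x)=\mathsf h(P_x)+\mathbb E_{y\sim P_x}\log\tilde P(y).$$
Since $P_x$ is supported on paths ending at $x$, Jensen's inequality and the chain rule give
$$B(x)\le\log\tilde\mu(x),\qquad D(P\|\tilde P)=-\mathsf h(\mu)-\mathbb E_\mu B .$$

The function $B$ is polynomially bounded. A polynomial-size circuit with the oracle can estimate it within $2/n$, with failure probability $2^{-n}$. The second term is estimated by sampling. The first is estimated by applying the oracle to $n$ independent copies of the noising circuit with input $x$.

Clip and rescale this estimate to $[0,1]$, and use it as an acceptance probability. Pseudorandomness then gives $\mathbb E_\mu B=\mathbb E_{\sf Unif}B+o(1)$. Hence
$$D(P\|\tilde P)\ge-\mathsf h(\mu)-\mathbb E_{\sf Unif}\log\tilde\mu-o(1)=D(\mu\|{\sf Unif})+D({\sf Unif}\|\tilde\mu)-o(1).$$
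Pinsker's inequality completes the proof. $\square$

## 7 On the choice of the sampling method

A rapidly mixing chain only has to reach a typical configuration. A scheme must also be able to start from a typical configuration and produce a plausible history for it. Theorem 1 shows that the second task can need exponentially more queries than the first.

Two questions remain open. First, our smoothness and log-Sobolev constants grow with $n$. We do not know whether a superpolynomial separation is possible when both are bounded. Second, we do not know whether arbitrary polynomial-size noising circuits can be ruled out for an explicit, rapidly mixing energy under a standard assumption. Theorem 2 restricts the noising algorithm, and Theorem 3 does not provide such an energy.

## A Mixing estimates: Omitted derivations

### A.1 Proof of Lemma 4.1

**Smoothness.** Suppose $\|x\|\le2R$. Each Gaussian term $\rho$ of $\bar p$ has precision at most one and center within $3R$ of $x$. Thus $\|\nabla\rho\|\le3R\rho$ and $\|\nabla^2\rho\|_{\rm op}\le(9R^2+1)\rho$.

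The cutoffs have bounded first and second derivatives. By (4.2), $\|\nabla p\|\le CRp$ and $\|\nabla^2p\|_{\rm op}\le CR^2p$. This gives both derivative bounds in this region.

If $\|x\|>2R$, only the funnel remains. Put $u=x-o$, and let $\langle\cdot\rangle$ average over $\tau=\tau_j$ with weights proportional to $\tau_j^{n/2}e^{-\tau_j\|u\|^2/2}$. Then
$$\nabla^2H=\langle\tau\rangle I-{\rm Var}(\tau)\,uu^{\sf T}.$$
With $\tau_*=10^{-5}$ we have ${\rm Var}(\tau)\le\langle\tau-\tau_*\rangle$. By Jensen's inequality,
$$\tfrac12\|u\|^2\langle\tau-\tau_*\rangle\le\log\big\langle e^{(\tau-\tau_*)\|u\|^2/2}\big\rangle\le\log\big[(12n+1)\tau_*^{-n/2}\big]\le Cn .$$
Hence $\|\nabla^2H\|_{\rm op}\le Cn$ everywhere.

**Poincaré inequality.** We use the decomposition method for mixtures, as in [MR02]. Write $\bar\mu=M^{-1}\sum_k\rho_k$, and set $m_k=\mathbb E_{\rho_k}f$ and $\mathcal I=\mathbb E_{\bar\mu}\|\nabla f\|^2$. Each $\rho_k$ is Gaussian with covariance at most $10^5I$, so it satisfies Poincaré and log-Sobolev inequalities with an absolute constant. In particular, $\sum_k{\rm Var}_{\rho_k}f\le CM\mathcal I$.

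The components form chains indexed by $j$, one for each $(s,i)$ and one for the funnel. Consecutive components have Kullback–Leibler divergence at most $1/2$, so $\min(\rho_k,\rho_l)$ has mass at least $1/2$. Integrating $(m_k-m_l)^2\le2(f-m_k)^2+2(f-m_l)^2$ against this minimum gives
$$(m_k-m_l)^2\le4\big({\rm Var}_{\rho_k}f+{\rm Var}_{\rho_l}f\big).$$
The sum $\Delta$ of the squared increments of $m_k$ along all chains is therefore at most $CM\mathcal I$.

Each chain starts at some ${\sf N}(Rv_{\sigma(s)},I)$. Let $m(s)$ be the mean of $f$ under this law, and let $\bar m$ be the average of $m(s)$. The chains $(s,i)$ and $(s+e_i,i)$ end at the same Gaussian. The Poincaré inequality on the cube and Cauchy–Schwarz give
$$\sum_s(m(s)-\bar m)^2\le\frac14\sum_{s,i}\big(m(s)-m(s+e_i)\big)^2\le J\Delta .$$

Every chain has length at most $Cn$. At most $CnJ$ components belong to chains starting at a given $s$. Comparing each component with the start of its chain gives
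$$\sum_k(m_k-\bar m)^2\le Cn^2\Delta+CnJ^2\Delta\le Cn^2\Delta .$$
Hence ${\rm Var}_{\bar\mu}f\le Cn^2\mathcal I$.

**Log-Sobolev inequality.** Let $g=f-\mathbb E_{\bar\mu}f$. Decomposing entropy over the $M$ components gives
$${\rm Ent}_{\bar\mu}(g^2)\le C\mathcal I+(\log M)\,\mathbb E_{\bar\mu}g^2 .$$
Rothaus' lemma states that ${\rm Ent}(f^2)\le{\rm Ent}(g^2)+2\mathbb Eg^2$. Since $\log M\le n$, we obtain ${\rm Ent}_{\bar\mu}(f^2)\le Cn^3\mathcal I$.

By the Holley–Stroock lemma, a density ratio in $[1/2,2]$ changes the log-Sobolev constant by a factor of at most $4$. Thus (4.2) transfers the inequality to $\mu$. Both lemmas can be found in [BGL14, Section 5.1]. $\square$

### A.2 Proof of Lemma 4.2

Let $w=e^{-H}$ and
$$\Delta=\sum_{\{x,x'\}}\min\big(w(x),w(x')\big)\big(f(x)-f(x')\big)^2,$$
where the sum is over edges of $\{0,1\}^n$. The Dirichlet form of Glauber dynamics is at least $\Delta/(2nZ)$.

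**States in $W$.** For $b=a+g_i$, let $\gamma(a,i)$ be the path from $(a,0)$ to $(0,b)$ that first writes $b$ bit by bit and then erases $a$ bit by bit, in reverse order. These paths cover $W$ and stay in it. Each flips every coordinate at most once. For a given $i$, each state lies on at most two of them.

Let $\Delta(a,i)$ be the sum of the squared increments of $f$ along $\gamma(a,i)$. Then $\sum_a\Delta(a,i)\le2\Delta$ for each $i$. For any two states $x,x'$ on this path, $(f(x)-f(x'))^2\le n\Delta(a,i)$.

Put $F(a)=f(a,0)$, and subtract a constant from $f$ so that $\sum_aF(a)=0$. Following $\gamma(a,i)$ and then the reverse of $\gamma(a+g_i,0)$ gives
$$\sum_a\big(F(a+g_i)-F(a)\big)^2\le8n\Delta .$$
Every $h\in A$ is a sum of at most $n$ generators, so
$$\sum_aF(a)^2\le\max_h\sum_a\big(F(a+h)-F(a)\big)^2\le8n^3\Delta .$$
Consequently,
$$\sum_{x\in W}f(x)^2\le(n+1)\sum_{a,i}\big[2F(a)^2+2n\Delta(a,i)\big]\le Cn^5\Delta .$$

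**States outside $W$.** From $x\notin W$, repeatedly erase the last nonzero bit until reaching a state $x^*\in W$. This terminates because $0\in W$.

The states outside $W$ whose descent visits a given $x'$ all dominate $x'$ coordinatewise. Their total weight is therefore at most $2(2n)^{-|x'|}$. If $x'\notin W$, the descending edge from $x'$ has coefficient $(2n)^{-|x'|}$ in $\Delta$. By Cauchy–Schwarz,
$$\sum_{x\notin W}w(x)f(x)^2\le2\sum_{x\notin W}w(x)\big[(f(x)-f(x^*))^2+f(x^*)^2\big]\le4n\Delta+4\sum_{x\in W}f(x)^2 .$$

Combining the two cases gives $Z\,{\rm Var}_\mu f\le Cn^5\Delta$, so the spectral gap is at least $1/(Cn^6)$. Glauber dynamics has nonnegative spectrum, and $\min_x\mu(x)\ge(4n)^{-n}$. Its total variation distance from $\mu$ after $t$ steps is therefore at most $(4n)^ne^{-t/(Cn^6)}$. $\square$
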